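# A Short Proof of the Minimum Equation System for the Extended Target Visitation Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** The extended formulation of the Target Visitation Problem (TVP) describes a route by successor, linear ordering, and betweenness variables. Mallach (2025) determined a minimum equation system and the dimension of the associated polytope for $n\ge5$ sites, by solving sixty linear programs for $n=5$ and proceeding by induction. We give a short proof that needs no computer, no induction, and no earlier polyhedral result. It consists of a few substitutions into one formula, which describes the exchange of two consecutive sites. The same formula, supplemented by a sign count for four sites, yields computer-free proofs of his results on the dimension for $n=4$, the degree facets for $n\ge5$, and the successor–betweenness facets for $n\ge4$.

**2012 ACM Subject Classification** Mathematics of computing → Combinatorial optimization; Mathematics of computing → Integer programming

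**Keywords and phrases** Target visitation problem, Linear ordering, Hamiltonian path, Polyhedral combinatorics

## 1 Introduction

A solution to the Target Visitation Problem (TVP) is an order in which to visit $n$ sites. It earns a reward for each pair of sites, depending on which of the two comes first, and it incurs a cost for each move from a site to the next. The problem goes back to Grundel and Jeffcoat [4], and its polyhedral study to Hildenbrandt [5, 6].

Mallach [8] refined Hildenbrandt's formulation with betweenness variables and investigated the resulting polytope $P^n_{\mathrm{TVE}}$. His central polyhedral result [8, Theorem 11] says that, for $n\ge5$, the equations of the formulation are a minimum equation system for this polytope. It determines the dimension, and his facet proofs for general $n$ depend on it.

In this article, we prove that theorem directly. When two consecutive sites are exchanged, the change of a linear function in the ordering and betweenness variables depends additively on the set of sites in front of the pair. The change in the successor variables depends only on the two neighbors of the pair. With three sites outside the pair, one can vary the set while keeping both neighbors fixed, and this separates the two effects.

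Section 2 defines the polytope and discusses earlier work. Section 3 contains the complete proof of the main theorem. In Section 4, we apply the same formula to the case of four sites and to the facets. We conclude in Section 5.

## 2 Preliminaries and Related Work

Let $n\ge4$ and $[n]=\{1,\dots,n\}$. We write a permutation of $[n]$ as a word that lists the sites in visiting order. Its incidence vector $(x,y,b)$ has the following binary components:

- $x_{ij}$, for $i\ne j$, is one if and only if $j$ immediately follows $i$;
- $y_{ij}$, for $i<j$, is one if and only if $i$ precedes $j$;
- $b_{ijk}$, for distinct $i,j,k$, is one if and only if $i$ precedes $j$ and $j$ precedes $k$.

(The verbal definition of $b_{ijk}$ in Section 2 of [8] interchanges the last two indices. We use the convention underlying the constraints and proofs there.)

The polytope $P^n_{\mathrm{TVE}}$ is the convex hull of these $n!$ vectors. They satisfy

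$$\sum_{i\ne j}x_{ij}=n-1, \tag{1}$$

$$\sum_{j\in[n]\setminus\{i\}}x_{ij}\le1\qquad\text{for all } i, \tag{2}$$

$$\sum_{i\in[n]\setminus\{j\}}x_{ij}\le1\qquad\text{for all } j, \tag{3}$$

$$x_{ij}-b_{ijk}-b_{kij}\le0\qquad\text{for all distinct } i,j,k, \tag{4}$$

$$b_{ijk}+b_{ikj}+b_{jik}+b_{jki}+b_{kij}+b_{kji}=1\qquad\text{for all } i<j<k, \tag{5}$$

$$b_{ijk}+b_{ikj}+b_{kij}-y_{ij}=0\qquad\text{for all } i<j,\ k\notin\{i,j\}. \tag{6}$$

In [8], the constraints (4), (5), and (6) carry the numbers (12), (21), and (22), and the polytope is defined by the binary solutions of (1)–(6). The two definitions agree. For a binary solution, (5) and (6) make $y$ transitive and force $b$ to match the resulting order. Then (4) permits $x_{ij}=1$ only for the $n-1$ consecutive pairs, and (1) requires all of them.

A *minimum equation system* is a linearly independent set of valid equations of which every valid equation is a linear combination.

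The dimension formula below was first stated by Hildenbrandt [5, 6] for a slightly different polytope. Mallach [8] corrected the formulation, discovered that $n=4$ is exceptional, and proved the formula for $n\ge5$. To our knowledge, his is the only previous proof for $P^n_{\mathrm{TVE}}$. It has four ingredients:

- a linear independence lemma from [5];
- the affine hulls of the Hamiltonian path and linear ordering polytopes [9, 3];
- sixty linear programs over the $120$ permutations of five sites;
- an induction on $n$.

His facet proofs likewise combine rank computations with induction.

Without the $x$-variables, the question is related to the Quadratic Linear Ordering Problem [1, 7], and the dimension can be read off from the decomposition of functions on permutations by Clémençon, Jakubowicz, and Sibony [2]. These works do not treat equations that link $x$ with $(y,b)$.

We borrow two ideas. Comparing permutations that differ by an exchange of consecutive elements is a standard device for the linear ordering polytope, see [3]. The elimination of four $b$-variables per triple is the one used for the formulation TVP-XYBR in [8]. Everything we need is proved below.

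## 3 A Minimum Equation System for $P^n_{\mathrm{TVE}}$

Consider an affine function $f=\alpha^{\mathsf T}x+\beta^{\mathsf T}y+\gamma^{\mathsf T}b-\delta$, and put $\beta_{ij}=0$ for $i>j$. We write $f(w)$ for its value at the incidence vector of a permutation $w$. For a fixed pair $(i,j)$ of distinct sites, and words $u,v$ that together list each other site once, let

$$\Delta(u,v)=f(u\,i\,j\,v)-f(u\,j\,i\,v).$$

The empty word is denoted by $\varepsilon$. The symbol $\cdots$ stands for all sites not otherwise specified, in any order.

**► Lemma 1.** *For a fixed pair $(i,j)$, we have*

$$\Delta(u,v)=c+\sum_{k\in u}g_k+p_{\mathrm{last}(u)}+q_{\mathrm{first}(v)}, \tag{7}$$

*where the $p$-term is absent if $u=\varepsilon$, the $q$-term is absent if $v=\varepsilon$, and, for $k\notin\{i,j\}$,*

$$p_k=\alpha_{ki}-\alpha_{kj},\qquad q_k=\alpha_{jk}-\alpha_{ik},\qquad g_k=\gamma_{kij}-\gamma_{kji}-\gamma_{ijk}+\gamma_{jik},$$

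$$c=\alpha_{ij}-\alpha_{ji}+\beta_{ij}-\beta_{ji}+\sum_{k\notin\{i,j\}}(\gamma_{ijk}-\gamma_{jik}).$$

**Proof.** The exchange affects the link between $i$ and $j$ and the links to their neighbors. This contributes $\alpha_{ij}-\alpha_{ji}+p_{\mathrm{last}(u)}+q_{\mathrm{first}(v)}$. The only pair whose order changes is $\{i,j\}$, which contributes $\beta_{ij}-\beta_{ji}$. The only triples whose order changes are the $\{i,j,k\}$. Such a triple contributes $\gamma_{ijk}-\gamma_{jik}$ if $k\in v$, and this amount plus $g_k$ if $k\in u$. ◀

We call $c,g_k,p_k,q_k$ the *parameters* of the pair $(i,j)$.

**► Theorem 2** (Theorem 11 and Corollary 12 in [8])**.** *For $n\ge5$, the equations (1), (5), and (6) form a minimum equation system for $P^n_{\mathrm{TVE}}$. Consequently,*

$$\dim P^n_{\mathrm{TVE}}=3\binom n2+2\binom n3-1=\frac{n(n-1)(2n+5)}6-1 .$$

**Proof.** *Step 1: Independence.* For a triple $i<j<k$, take its equations (6) containing $y_{ij}$, $y_{ik}$, $y_{jk}$, followed by (5). On the variables $b_{ijk},b_{jik},b_{jki},b_{kji}$, these four equations are triangular with unit diagonal. Different triples share no $b$-variable, and only (1) involves $x$. Hence the $1+4\binom n3$ equations are linearly independent.

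Now let $f=0$ be a valid equation. By the same triangularity, we may subtract multiples of (5) and (6) so that, for all $i<j<k$, only $\gamma_{kij}$ and $\gamma_{ikj}$ can be non-zero among the six coefficients of the triple.

*Step 2: All parameters vanish.* Fix a pair $(i,j)$. Since $f=0$ is valid, $\Delta$ is identically zero. Given $k\notin\{i,j\}$, there are two further sites $\ell,m$ because $n\ge5$, and (7) gives

$$g_k=\Delta(k\ell,\;m\cdots)-\Delta(\ell,\;mk\cdots)=0 .$$

Thus, for any distinct $\ell,m\notin\{i,j\}$, the identities $\Delta(\ell,\,m\cdots)=\Delta(\varepsilon,\,m\cdots)=\Delta(\cdots\ell,\,\varepsilon)=0$ read

$$c+p_\ell+q_m=0,\qquad c+q_m=0,\qquad c+p_\ell=0 .$$

Therefore $p_\ell=q_m=c=0$.

*Step 3: The coefficients.* For $i<j<k$, the parameter $g_k$ of $(i,j)$ equals $\gamma_{kij}$, and the parameter $g_i$ of $(j,k)$ equals $-\gamma_{ikj}$. Hence $\gamma=0$. Next, $p=q=0$ for all pairs says that the off-diagonal array $(\alpha_{ij})$ is constant in each row and in each column. Any two rows share a column, so all $\alpha_{ij}$ are equal. Finally, $c=0$ gives $\beta=0$. The valid equation $f=0$ is thus a multiple of (1).

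The dimension is the number $3\binom n2+6\binom n3$ of variables minus the number $1+4\binom n3$ of equations. ◀

## 4 Further Polyhedral Results for $P^n_{\mathrm{TVE}}$

Only Step 2 required a fifth site. For $n=4$, Mallach [8, Theorem 6] found the additional equations

$$\sum_{j\ne i}(x_{ij}+x_{ji})-\sum_{j>i}y_{ij}-\sum_{j<i}(1-y_{ji})+\sum_{\substack{j,k\ne i\\ j\ne k}}b_{ijk}=1\qquad\text{for all } i\in[4]. \tag{8}$$

They are valid because, with $i$ in position $1,2,3,4$, the left-hand side equals $1-3+3$, $2-2+1$, $2-1+0$, and $1-0+0$, respectively.

**► Theorem 3** (Theorem 8 and Corollary 9 in [8])**.** *The equations (1), (5), (6), and any three of the equations (8) form a minimum equation system for $P^4_{\mathrm{TVE}}$. In particular, its dimension is $42-20=22$.*

**Proof.** We take (8) for $i=1,2,3$; the other choices only change the names of the sites in what follows. On the variables $x_{12},x_{41},x_{42},x_{43}$, these three equations and (1) have the independent coefficient vectors $(1,1,0,0)$, $(1,0,1,0)$, $(0,0,0,1)$, and $(1,1,1,1)$. Together with Step 1, this proves independence. It also lets us reduce a valid equation $f=0$ first to $\alpha_{12}=\alpha_{41}=\alpha_{42}=\alpha_{43}=0$, and then as in Step 1.

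Fix a pair, and let $k,\ell$ be the other two sites, in either order. From $\Delta(\varepsilon,k\ell)=\Delta(k,\ell)=\Delta(\ell k,\varepsilon)=0$ we get

$$c+q_k=0,\qquad c+g_k+p_k+q_\ell=0,\qquad c+g_k+g_\ell+p_k=0 .$$

Using both orders, we obtain $p_k=-q_k=-g_k=c$ for both sites $k$. So all parameters of a pair vanish as soon as one does.

This is the case for the pairs within $\{1,2,3\}$, which have $p_4=0$, and for $(1,4)$, which has $q_2=0$. It follows that $\alpha_{32}=\alpha_{31}=\alpha_{34}$ and $\alpha_{23}=\alpha_{21}=\alpha_{24}$. Hence $(2,4)$ and $(3,4)$ have a vanishing $p$-parameter as well. Step 3 completes the proof. ◀

We turn to the facets. The slacks of (2), (3), and (4) take exactly the values $0$ and $1$ on the vertices, so the following criterion applies.

**► Lemma 4.** *Let $h$ be an affine function whose set of values on the vertices of a polytope $P$ is $\{0,1\}$. Suppose that every affine function that vanishes on the vertices with $h=0$ is constant on the vertices with $h=1$. Then $h\ge0$ defines a facet of $P$.*

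**Proof.** Every affine function vanishing on the non-empty proper face $\{h=0\}$ agrees on $P$ with a multiple of $h$. Hence this face has codimension one in $P$. ◀

**► Theorem 5** (Theorem 13 in [8])**.** *For $n\ge5$, the inequalities (2) and (3) define facets of $P^n_{\mathrm{TVE}}$.*

**Proof.** The slack of (2) for a site $s$ is one exactly when $s$ is last. Let $f$ vanish on all other permutations, and fix a pair $(i,j)$ not containing $s$. Then $\Delta(u,v)=0$ unless $v$ ends with $s$. We use this three times.

- For $k\notin\{i,j,s\}$, choose a fifth site $m$. Then $g_k=\Delta(ks,\,m\cdots)-\Delta(s,\,mk\cdots)=0$.
- For $m\notin\{i,j\}$, there is a word $v$ on the $n-2\ge3$ sites outside the pair that begins with $m$ and does not end with $s$. Then $c+q_m=\Delta(\varepsilon,v)=0$.
- For $\ell\notin\{i,j,s\}$, it follows that $p_\ell=\Delta(\ell,\,s\cdots)=0$, since at least one site comes after $s$ here.

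By (7), $\Delta(u,v)=0$ now also holds when $v$ ends with $s$. Any two permutations ending with $s$ are connected by exchanges of consecutive sites other than $s$. So $f$ is constant on them, and Lemma 4 applies.

Reversing all permutations induces an affine automorphism of $P^n_{\mathrm{TVE}}$ that interchanges (2) and (3). ◀

**► Theorem 6** (Theorem 14 in [8])**.** *For $n\ge4$, the inequalities (4) define facets of $P^n_{\mathrm{TVE}}$.*

**Proof.** Fix distinct sites $s,t,z$, and let $h=b_{stz}+b_{zst}-x_{st}$. Then $h=1$ exactly if $s$ precedes $t$ and the sites between them form a non-empty set that avoids $z$. Let $f$ vanish on all other permutations. By Lemma 4, it suffices to show that $f$ is constant where $h=1$.

Let first $n\ge5$. Choose distinct $a,d\notin\{s,t,z\}$ and consider the pair $(s,a)$. We have $\Delta(u,v)=0$ whenever $t\in u$, and whenever $z$ precedes $t$ within $v$. For $k\notin\{s,a,t\}$ and a fifth site $m$, this gives

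$$g_k=\Delta(kt,\,m\cdots)-\Delta(t,\,mk\cdots)=0,\qquad g_t=\Delta(td,\,z\cdots)-\Delta(d,\,zt\cdots)=0 .$$

Taking $v=\varepsilon$ now yields $c+p_\ell=0$ for all $\ell$. Taking $u=t$ then yields $q_m=0$ for all $m\ne t$. Finally, $c=\Delta(\varepsilon,\,z\cdots)=0$, so all $p_\ell$ vanish. Therefore $\Delta(u,v)$ equals the number $\lambda_a:=q_t$ if $v$ begins with $t$, and it is zero otherwise.

Given a permutation $w$ with $h(w)=1$, move $s$ to the right, one exchange at a time, until it immediately precedes $t$. Only the last exchange can change $f$, and the final value is zero. Hence $f(w)=\lambda_a$, where $a$ is the immediate predecessor of $t$ in $w$.

It remains to compare $\lambda_a$ and $\lambda_d$. Applying (7) to the pair $(a,d)$, we get

$$\lambda_d-\lambda_a=\Delta(s,\,tz\cdots)=\Delta(s,\,zt\cdots)+\Delta(\varepsilon,\,tzs\cdots)-\Delta(\varepsilon,\,zts\cdots)=0,$$

because the last three differences involve only permutations with $h=0$.

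Now let $n=4$. Every affine $f$ satisfies $\sum_w\operatorname{sgn}(w)f(w)=0$. This is clear for a constant. For $x_{ij}$ and $y_{ij}$, interchange the other two sites. For $b_{ijk}$, the four ways to insert the fourth site into $ijk$ have alternating signs.

With $a$ denoting the fourth site, the only permutations with $h=1$ are $zsat$ and $satz$. They have opposite signs, so $f(zsat)=f(satz)$. ◀

## 5 Conclusion

For $n\ge5$, the minimum equation system of $P^n_{\mathrm{TVE}}$ follows from the exchange formula (7) by evaluating it at a few words. The argument also shows where the fifth site is needed: besides the exchanged pair, two sites serve as its neighbors while a third is moved across. The same formula recovers the dimension for $n=4$ and, with a sign count in that case, the facet theorems of [8] in their full ranges. We have not revisited the complete list of facets of $P^4_{\mathrm{TVE}}$ reported there. It would be of interest to apply (7) to further inequality classes for five or more sites.
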